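# Asymmetric feedback can keep ReLU networks of every size from converging near rational expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with a neural network can converge only to an approximate rational expectations equilibrium, that is, to a rest point of the learning algorithm. This paper asks whether some rest points come close to rational expectations once the network is large. The setting is an E-stable cobweb model with several markets, linear feedback from expected to actual prices, and one uniformly distributed exogenous variable. Agents train a linear term and one hidden layer of rectified linear units (ReLU) shared by all markets. The answer is positive for every continuous specification of the exogenous effects if and only if the feedback matrix is symmetric. For every asymmetric matrix, however small, there is an economy whose rational expectations function has a bounded second derivative, yet lies at least a fixed distance from every rest point at every network size. In this economy the weights either fail to converge or converge to inaccurate expectations, and large networks possess no restricted perceptions equilibrium.

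*JEL classification:* C45; C62; D83

*Keywords:* Adaptive learning; Neural networks; Rational expectations; Approximate equilibria

## 1. Introduction

Rational expectations are often defended as the outcome of learning. Agents estimate an auxiliary model, their forecasts affect the data, and the estimates eventually settle where forecasts and data agree. In linear economies the condition for this to work is E-stability (Bray and Savin, 1986; Marcet and Sargent, 1989; Evans and Honkapohja, 2001). In nonlinear economies the auxiliary model will usually be misspecified, and learning can at best deliver what Sargent (1993) calls approximate rational expectations (see also Kuan and White, 1994). The defence then needs a second step: approximate equilibria should be accurate when the auxiliary model is flexible.

For linear families and nonparametric procedures, results of this kind are available (Marcet and Marshall, 1994; Tsitsiklis and Van Roy, 1997; Chen and White, 1998). For neural networks, the second step is suggested by their ability to approximate any continuous function. Heinemann (2000) warned that learning may end at a poor rest point, that rest points need not even be local minimizers of the prediction error, and that the required number of hidden units is unknown. His analysis gives no estimate of the distance between approximate and exact rational expectations. It leaves room for the hope that accurate rest points at least exist when there are enough hidden units.

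This paper determines when that hope is justified in a multi-market version of his cobweb model. There is one uniformly distributed exogenous variable, and forecasts come from a linear term and one shared ReLU layer. Let $A$ be the E-stable matrix through which expected prices affect actual prices. If $A$ is symmetric, every network size admits a rest point whose error is within a constant factor of the best possible. If $A$ is not symmetric, there is an economy in which *no rest point of any network size* is close to rational expectations. The feedback may be arbitrarily weak, and $m$ hidden units can approximate the rational expectations function with error $O(m^{-2})$. Asymmetry exerts a small force on the hidden units, and at a rest point all but a bounded number of them lie outside the region where they are needed.

Earlier work on trained networks concerns different questions. Ashwin et al. (2024) give conditions for the stability of nonlinear equilibria under neural network learning. In the related theory of temporal-difference learning, Tsitsiklis and Van Roy (1997) construct a one-parameter approximator that diverges. Ollivier (2018) and Brandfonbrener and Bruna (2020) show that symmetry restores a gradient structure. Agazzi and Lu (2019) and Zhang et al. (2020) obtain positive results in regimes of little weight movement or infinite width. Mofakhami et al. (2023) prove that retraining under weak feedback converges for convex model classes, but obtain only convergence to a neighborhood for nonconvex ones. I know of no earlier result that keeps all rest points of all widths away from a target which the networks can approximate arbitrarily well.

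The result is about rest points. It does not exclude that forecasts remain accurate while the weights never settle. Also, the economy constructed is a special one, and the lower bound on the error may be very small.

Section 2 describes the model and Section 3 states the results. Section 4 proves the main theorem. Section 5 shows that under stronger asymmetry even a quadratic equilibrium causes difficulties.

## 2. The model

### 2.1. A reduced form for several markets

The vector of prices $p_t\in\mathbb R^n$ satisfies

$$p_t=Ap_t^e+g(x_t)+\varepsilon_t. \tag{1}$$

The observable variables $x_t$ are independent and uniform on $[0,1]$. The errors $\varepsilon_t$ are i.i.d., bounded, centered and independent of the $x_t$. The function $g$ is continuous.

Put $M=I-A$. Throughout, $A$ is *E-stable*: all eigenvalues of $M$ have positive real parts. For $n=1$ this is Heinemann's condition $\alpha<1$. The unique rational expectations function is $\phi=M^{-1}g$.

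For functions, $\|\cdot\|$ is the norm of $L^2[0,1]$; for matrices it is the spectral norm. The space $C^{1,1}$ consists of the functions with a Lipschitz derivative, normed by $|g(0)|+|g'(0)|+\|g''\|_\infty$.

### 2.2. Networks with a shared hidden layer

Expectations are $p_t^e=f(x_t,\theta_t)$, where

$$f(x,\theta)=\beta_0+\beta_1x+\sum_{i=1}^m q_i\,(w_{i,0}+w_{i,1}x)_+ . \tag{2}$$

Here $\beta_0,\beta_1,q_i\in\mathbb R^n$, and $\theta$ collects all weights. The point $-w_{i,0}/w_{i,1}$ is the *knot* of unit $i$. The class $\mathcal F_m$ of functions (2) consists of the continuous, piecewise affine functions with at most $m$ kinks. Interpolation shows that the distance from $\phi$ to $\mathcal F_m$ tends to zero, and that it is $O(m^{-2})$ if $\phi\in C^{1,1}$.

## 3. Learning of approximate rational expectations

Agents use backpropagation with gains $\gamma_t=t^{-\kappa}$, $0<\kappa\le1$:

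$$\theta_{t+1}=\theta_t+\gamma_t\,\nabla_\theta f(x_t,\theta_t)^\top\big(p_t-f(x_t,\theta_t)\big). \tag{3}$$

The derivative of $z_+$ at zero is taken to be zero. With $e=f(\cdot,\theta)-\phi$, the associated differential equation is

$$\dot\theta=\bar Q(\theta)=-\int_0^1\nabla_\theta f(x,\theta)^\top Me(x)\,dx. \tag{4}$$

A *rest point* is a zero of $\bar Q$. Multiplying (4) by a nonsingular matrix, as Newton-type algorithms do, leaves the rest points unchanged.

**Proposition 3.1.** *Almost surely, if $\theta_t$ converges, its limit is a rest point.*

*Proof.* Let $T_t=\sum_{s\le t}\gamma_s$. Consider the deviations of the increments in (3) from their conditional means, set to zero whenever $|\theta_t|>R$. They are martingale differences bounded by a multiple of $\gamma_t$, so their sum is $o(T_t)$ almost surely. Letting $R$ run through the integers gives $T_t^{-1}\sum_{s\le t}\gamma_s\bar Q(\theta_s)\to0$ whenever $\theta_t$ converges. Each component of $\bar Q$ is continuous at the limit, except possibly those of a unit with $w_{i,0}=w_{i,1}=0$. For such a unit they vanish by convention. ∎

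If the hidden weights were frozen, the forecast at a rest point would be the orthogonal projection of $\phi$ onto the span of the fixed regressors, whatever $A$ is. All difficulties therefore come from training the hidden layer.

Suppose first that $A$ is symmetric. Then $M$ is positive definite, and (4) is the gradient system of $\Lambda=\frac12\int e^\top Me$. (With one market there is a potential for any reduced form $p=G(p^e,x)+\varepsilon$, contrary to a remark in Heinemann (2000, Section 4). It is $\mathrm E\int_0^{f}(s-G(s,x))\,ds$, a matching loss in the sense of Auer et al. (1996).)

**Proposition 3.2.** *If $A$ is symmetric and $g$ is continuous, then for every $m$ there is a rest point that minimizes $\Lambda$ over $\mathcal F_m$. It satisfies*

$$\|f-\phi\|\le\big(\|M\|\,\|M^{-1}\|\big)^{1/2}\inf_{\tilde f\in\mathcal F_m}\|\tilde f-\phi\|.$$

*Proof.* Existence follows by a familiar argument (cf. Jentzen and Riekert, 2022). Take a minimizing sequence whose knots converge. Along a subsequence, its affine pieces converge between the limit knots. By Fatou's lemma the piecewise affine limit has a value of $\Lambda$ not above the infimum.

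The limit can jump only where at least two knots merge. Replace each jump $J$, located at $s$, by linear interpolation on $[s-d,s+d]$. This gives an element of $\mathcal F_m$ and changes $\Lambda$ by $-\frac d6J^\top MJ+o(d)$ per jump. Hence there is no jump, and the minimum is attained.

Represent the minimizer with all $(w_{i,0},w_{i,1})\ne0$. At such weights $\Lambda$ is differentiable, so $\bar Q=-\nabla\Lambda=0$. The inequality follows by comparing $\Lambda$ with $\|e\|^2$. ∎

The main result shows that nothing of the kind survives without symmetry.

**Theorem 3.3.** *Let $A$ be E-stable and not symmetric. There are $g\in C^{1,1}$, analytic on $[0,1)$, and constants $c_*,C_*>0$ such that for every $m$ and every rest point:*

*(a) $\|f-\phi\|\ge c_*$;*

*(b) for each $s<1$, there are at most $C_*\log\frac1{1-s}$ distinct knots in $(0,s]$.*

*If $n=2$ or $\|A\|<1$, then (a) and (b) hold for all $g$ in a nonempty open subset of $C^{1,1}$.*

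Together with Proposition 3.2 this gives a characterization.

**Theorem 3.4.** *For E-stable $A$, the following are equivalent:*

*(i) for every continuous $g$ there are rest points, of networks of suitable sizes, whose forecasts are arbitrarily close to $\phi$;*

*(ii) $A$ is symmetric.*

Call $f\in\mathcal F_m$ a *restricted perceptions equilibrium* if it minimizes, within $\mathcal F_m$, the mean-squared prediction error for the prices that it induces. Perdomo et al. (2020) call such a predictor performatively stable.

**Corollary 3.5.** *Let $A$ be E-stable and not symmetric.*

*(a) In the economy of Theorem 3.3, for any $m$ and any initial weights, almost surely either $\theta_t$ does not converge or $\lim_t\|f(\cdot,\theta_t)-\phi\|\ge c_*$.*

*(b) In the same economy, $\mathcal F_m$ contains no restricted perceptions equilibrium for any sufficiently large $m$.*

*(c) There are $c_*,C>0$ such that, for every integer $K$, some polynomial $g$ with $\|g''\|_\infty\le C$ has $\|f-\phi\|\ge c_*$ at all rest points with $m\le K$.*

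Part (c) shows that smoothness offers no uniform protection. For these polynomial economies, a number of units independent of $K$ suffices to approximate $\phi$ with error below $c_*$.

The idea of the construction is as follows. The function $\phi$ is a parabola with a small ripple whose cycles accumulate at $x=1$. Under asymmetric feedback, each cycle exerts a net force on the knots. At a rest point this force has to be balanced by a knot density that rises from cycle to cycle. So if the knots are dense anywhere, they stay dense through all later cycles, and that would take infinitely many units.

## 4. Rest points under asymmetric feedback

The tools are the classical spline equations (de Boor, 1978) and the method of averaging. For scalar least-squares approximation, the equations for stationary knots were studied by Barrow et al. (1978). They also occur in the moving finite element method, where self-adjoint problems lead to locally optimal meshes (Jimack, 1996; Xu, 2023).

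### 4.1. The economy

There are vectors $y_0,y_1$ with

$$y_0^\top My_0=1,\qquad y_0^\top My_1=0,\qquad l:=y_1^\top My_0>0,\qquad k:=y_1^\top My_1>0. \tag{5}$$

To see this, take an orthonormal basis $z_1,z_2$ of a real invariant plane of $M$. By E-stability the matrix $(z_i^\top Mz_j)$ has positive trace and determinant. Since $M\ne M^\top$, a small perturbation of $z_1,z_2$ makes this matrix asymmetric. One diagonal entry is positive; normalize the corresponding vector to get $y_0$. Subtract a multiple of $y_0$ from the other vector to get $y_1$ with $y_0^\top My_1=0$. The determinant gives $k>0$, and asymmetry gives $l\neq0$. Change the sign of $y_1$ if necessary.

Let $Y=\mathbb R^n$ if $\|A\|<1$, and $Y=\operatorname{span}(y_0,y_1)$ otherwise. The form $J^\top MJ$ is positive definite on $\{J\in Y:J^\top My_0=0\}$. In the second case this is because that set is spanned by $y_1-ly_0$, where the form equals $k$. Consequently there are $c,C>0$ with

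$$J^\top MJ\ge c|J|^2-C(J^\top My_0)^2\qquad(J\in Y). \tag{6}$$

For small $\eta>0$ put

$$\tau(x)=\eta^{-4}\log\frac1{1-x},\qquad \zeta(\tau)=\cos\tau-\sin2\tau.$$

Let $g=M\phi$, where $\phi\in C^{1,1}$ is any function whose second derivative is

$$\rho(x)=y_0+\eta\,\zeta(\tau(x))\,y_1+\eta^4\xi(x), \tag{7}$$

with $\xi$ measurable, $Y$-valued and $|\xi|\le1$. The choice $\xi=0$ gives a function analytic on $[0,1)$. If $n=2$ or $\|A\|<1$, then $Y=\mathbb R^n$ and these $g$ contain an open subset of $C^{1,1}$.

All constants implied by $O(\cdot)$ below are independent of $\eta$, $\xi$, $m$ and the rest point.

### 4.2. Equations for the knots

Fix a rest point. Let $0=s_0<s_1<\dots<s_N=1$ be the endpoints together with the distinct knots in $(0,1)$. Write $I_j=[s_{j-1},s_j]$ and $h_j=s_j-s_{j-1}$, and define

$$Z(x)=\int_0^x(x-s)e(s)\,ds,\quad e_j=e(s_j),\quad v_j=Z'(s_j),\quad a_j=e'(s_j+)-e'(s_j-).$$

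The equations for $\beta_0,\beta_1$ say that $e$ is orthogonal to the affine functions, so $Z(1)=Z'(1)=0$. For a unit with knot $s_j$, the equation for $q_i$ then gives $Z(s_j)=0$, and the equation for $w_{i,0}$ gives $q_i^\top Mv_j=0$. Now $a_j$ is the sum of $|w_{i,1}|q_i$ over these units. Hence

$$Z(s_j)=0,\qquad v_0=v_N=0,\qquad a_j^\top Mv_j=0\quad(0<j<N). \tag{8}$$

For a polynomial $P$ write $\rho_j[P]=\int_0^1\rho(s_{j-1}+h_jz)P(z)\,dz$. On $I_j$ we have $Z''=e$ and $e''=-\rho$. Integration gives

$$\begin{aligned}
v_{j-1}&=-\tfrac{h_j}6(2e_{j-1}+e_j)-\tfrac{h_j^3}6\rho_j[z(1-z)(2-z)],\\
v_j&=\tfrac{h_j}6(e_{j-1}+2e_j)+\tfrac{h_j^3}6\rho_j[z(1-z)(1+z)],\\
e'(s_{j-1}+)&=(e_j-e_{j-1})/h_j+h_j\rho_j[1-z],\\
e'(s_j-)&=(e_j-e_{j-1})/h_j-h_j\rho_j[z].
\end{aligned} \tag{9}$$

Put $h_0=h_{N+1}=0$ and $\mu_j=h_j/(h_j+h_{j+1})$. Equating the two expressions for $v_j$ yields, for $0\le j\le N$,

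$$\mu_je_{j-1}+2e_j+(1-\mu_j)e_{j+1}=F_j,\qquad |F_j|\le\tfrac14\|\rho\|_\infty\max(h_j,h_{j+1})^2. \tag{10}$$

Here $F_j$ is a weighted integral of $\rho$ with scalar weights. The system is diagonally dominant. Thus, for given knots, the $e_j$ depend linearly and componentwise on $\rho$. In particular they lie in $Y$.

### 4.3. Neighboring intervals have almost equal lengths

Nothing is known so far about the spacing of the knots. The first step excludes all irregular configurations.

**Lemma 4.1.** *For each $\lambda\in(3/4,1)$ there is $\delta>0$ with the following property. If $\rho$ is $Y$-valued and $\|\rho-y_0\|_\infty\le\delta$, then at every rest point the ratio of the lengths of any two neighboring intervals exceeds $\lambda$.*

*Proof.* Suppose there is a sequence of counterexamples with $\rho\to y_0$ uniformly. In each, let $I_{j'}$ have at most $\lambda$ times the length of one of its neighbors. Choose $i\ne j'$ to maximize $h_i\lambda^{|i-j'|}$; the maximum over all indices is attained at such an $i$. Rescale $x$ by $h_i$ and $e$ by $h_i^2$. Then

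$$h_i=1,\qquad h_j\le\lambda^{-|j-i|}\quad\text{for all }j,$$

and the neighbor of $I_i$ in the direction of $j'$ has length at most $\lambda$.

Multiply (10) by $\lambda^{2|j-i|}$ and take the maximum over $j$. Since $\lambda^2>1/2$, this gives $|e_j|\le C\|\rho\|_\infty\lambda^{-2|j-i|}$. The same estimate applies to the part of $e_j$ generated by $\rho-y_0$.

Renumber so that $i$ is fixed, and pass to a subsequence along which the range of indices and every $h_j,\mu_j,e_j$ converge. Then $e_j\to-u_jy_0/12$ for some scalars $u_j$. Call an interval *proper* if its limiting length is positive and *collapsed* otherwise.

In the product $e'^\top Mv$ at an end of $I_j$, the factors $h_j$ and $1/h_j$ in (9) cancel. At either end the product converges to $u^2/288-H_j/864$, where $u$ is the value at that end and

$$H_j=u_{j-1}^2+u_{j-1}u_j+u_j^2-9h_j^2(u_{j-1}+u_j)+18h_j^4 .$$

By (8) the product is the same on both sides of a knot. Therefore $H_j$ does not depend on $j$, whether intervals collapse or not.

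*Step 1: all $v_j$ vanish in the limit.* This is clear at the boundary and at the ends of a collapsed interval. On a proper interval, the limit of $Z$ is $y_0$ times a quartic with leading coefficient $-1/24$.

Suppose the limit of $v_j$ is not zero. Then both adjacent intervals are proper, and (8) forces $a_j\to0$. So the same quartic continues across $s_j$. Follow it in both directions up to the first point $s_{j''}$ at which $v_{j''}$ vanishes. If there is no such point on one side, the quartic has infinitely many zeros. Otherwise it has at least $2+1+2$ zeros, counted with multiplicity. Both are impossible.

On a proper interval the quartic is therefore $-(x-s_{j-1})^2(s_j-x)^2/24$. This gives $u_{j-1}=u_j=h_j^2$ and $H_j=3h_j^4$. As $h_i=1$, we have $H_j=3$ for all $j$. Every proper interval thus has length 1, with $u=1$ at both ends.

*Step 2: every collapsed interval lies between two proper ones.* On a collapsed interval $u_{j-1}^2+u_{j-1}u_j+u_j^2=3$. Hence $|u|\le2$ everywhere.

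If $s_j$ is not an end of a proper interval, then $F_j\to0$, and (10) gives $|u_j|\le\frac12\sup|u|$. Applying this once gives $|u|\le1$ everywhere. Applying it again gives $|u_j|\le\frac12$ at all such points. But with $|u|\le1$, the quadratic equation forces $|u|=1$ at both ends of a collapsed interval. So both ends belong to proper intervals.

*Step 3: no interval collapses.* Suppose $d=h_j\to0$, and put $J=e_j-e_{j-1}\in Y$. By Step 2 and (9), $J\to0$ and

$$v_{j-1}/d\to y_0/24,\qquad v_j/d\to-y_0/24,\qquad v_{j-1}+v_j=dJ/6+O(d^3),$$

$$a_{j-1}=J/d+y_0/2+o(1),\qquad a_j=-J/d+y_0/2+o(1).$$

The equation $a_{j-1}^\top Mv_{j-1}=0$ gives $|J^\top My_0|\le o(1)|J|+O(d)$. By (6), $J^\top MJ\ge-O(d^2)$. On the other hand,

$$0=\frac{a_{j-1}^\top Mv_{j-1}-a_j^\top Mv_j}{d}=\frac{J^\top MJ}{6d}+\frac1{24}+o(1),$$

which is a contradiction.

So all limiting lengths equal 1. But a neighbor of $I_i$ has length at most $\lambda$. ∎

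To make this quantitative, put $\pi(y)=y_0^\top My$ and $y^\perp=y-\pi(y)y_0$. By (5) and (7),

$$\pi(\rho)=1+O(\eta^4),\qquad \rho^\perp=O(\eta). \tag{11}$$

Define $r_j=h_{j+1}/h_j$, $V_j=v_j/h_j^3$, $\alpha_j=a_j/h_j$ and $U_j=\pi(V_j)$, with $r_0=1$ and $V_0=0$. Solving (9) for the errors gives

$$e_{j-1}=-\frac{4v_{j-1}+2v_j}{h_j}-h_j^2\rho_j[z(1-z)^2],\qquad e_j=\frac{2v_{j-1}+4v_j}{h_j}-h_j^2\rho_j[z^2(1-z)].$$

Equate the two expressions for $e_j$, and substitute into the formulas for $e'$. For $0<j<N$ this yields

$$2r_{j-1}^{-3}V_{j-1}+4(1+r_j^{-1})V_j+2r_j^2V_{j+1}=\rho_j[z^2(1-z)]-r_j^2\rho_{j+1}[z(1-z)^2], \tag{12}$$

$$\begin{aligned}\alpha_j={}&6r_jV_{j+1}+6(r_j^{-2}-1)V_j-6r_{j-1}^{-3}V_{j-1}\\&+\rho_j[z^2(3-2z)]+r_j\rho_{j+1}[(1-z)^2(1+2z)].\end{aligned} \tag{13}$$

Since $y_0^\top MV_j^\perp=0$, the last condition in (8) becomes

$$U_j\big(\pi(\alpha_j)+(\alpha_j^\perp)^\top My_0\big)=-(\alpha_j^\perp)^\top MV_j^\perp. \tag{14}$$

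**Lemma 4.2.** *Let $\rho$ be $Y$-valued and satisfy (11). For small $\eta$ and all $0<j<N$, the vectors $V_j^\perp$ and $\alpha_j^\perp$ are $O(\eta)$, the numbers $U_j$, $r_j-1$ and $\pi(\alpha_j)-1$ are $O(\eta^2)$, and*

$$\log r_j=-12(U_{j-1}+4U_j+U_{j+1})+O(\eta^4). \tag{15}$$

*Proof.* By Lemma 4.1, $D=\max_j|r_j-1|$ tends to zero with $\eta$, uniformly over all rest points. So (12) is diagonally dominant, with $V_0=V_N=0$. Its right side has $\perp$-part $O(\eta)$ and $\pi$-part $(1-r_j^2)/12+O(\eta^4)$. Hence $V_j^\perp=O(\eta)$ and $U_j=O(D+\eta^4)$.

By (13), $\alpha_j^\perp=O(\eta)$ and $\pi(\alpha_j)=1+O(D+\eta^4)$. Now (14) gives $U_j=O(\eta^2)$. Inserting this into the $\pi$-part of (12) gives $D=O(\eta^2)$, and then (15). ∎

### 4.4. The drift of the knots

Measure the intervals in terms of the phase of the ripple:

$$\tau_j=\tau(s_j),\qquad \omega_j=\tau_j-\tau_{j-1},\qquad\omega_N=\infty .$$

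From $1-x=\exp(-\eta^4\tau(x))$ we get $1-\exp(-\eta^4\omega_{j+1})=r_j\big(\exp(\eta^4\omega_j)-1\big)$. So if one of $\omega_j,\omega_{j+1}$ is at most 1, both are finite and

$$\log(\omega_{j+1}/\omega_j)=\log r_j+O(\eta^4)=O(\eta^2). \tag{16}$$

The response of (12) and (13) to the ripple is described by

$$\hat v(\omega)=\frac{\int_0^1z(1-z)^2\sin\omega z\,dz}{4+2\cos\omega},\qquad
\hat a(\omega)=12\hat v(\omega)\sin\omega+2\int_0^1(1-z)^2(1+2z)\cos\omega z\,dz .$$

Indeed, let all $r_j=1$, and let the scalar input be $\exp(\mathrm i\tau)$, with $\tau$ increasing linearly by $\omega$ on each interval. Then the two equations are solved by $V_j=-\mathrm i\hat v(\omega)\exp(\mathrm i\tau_j)$ and $\alpha_j=\hat a(\omega)\exp(\mathrm i\tau_j)$. For the input $\zeta$ the corresponding solutions are

$$\tilde V(\omega,\tau)=\hat v(\omega)\sin\tau+\hat v(2\omega)\cos2\tau,\qquad
\tilde\alpha(\omega,\tau)=\hat a(\omega)\cos\tau-\hat a(2\omega)\sin2\tau .$$

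The mean of $\tilde\alpha\tilde V$ over $\tau$ is zero. The mean of $\tilde\alpha^2\tilde V$ is

$$\Gamma(\omega)=\tfrac14\hat a(\omega)\big(\hat a(\omega)\hat v(2\omega)-2\hat a(2\omega)\hat v(\omega)\big).$$

Taylor expansion gives

$$\hat v(\omega)=\frac{\omega}{180}+\frac{\omega^3}{1512}+O(\omega^5),\qquad \hat a(\omega)=1+O(\omega^4),\qquad\Gamma(\omega)=\frac{\omega^3}{1008}+O(\omega^5).$$

Fix $\omega_*\in(0,1/4]$ such that $\Gamma>0$ on $(0,3\omega_*]$.

**Lemma 4.3.** *For sufficiently small $\eta$, every rest point of the economy (7) has $\omega_j>\omega_*/2$ for all $j$.*

*Proof.* Suppose $\omega_{j_0}\le\omega_*/2$. Since $\omega_N=\infty$, there is a first index $j_2>j_0$ with $\omega_{j_2}>2\omega_*$. Let $j_1<j_2$ be the last index with $\omega_{j_1}\le\omega_*$. Then

$$\log(\omega_{j_2}/\omega_{j_1})>\log2. \tag{17}$$

Let $\mathcal J$ consist of the integers within distance $1/\eta$ of $[j_1,j_2]$. By (16), $j_1-j_0$ is at least a constant times $\eta^{-2}$. Again by (16), every $j\in\mathcal J$ satisfies $j_0<j<N$ and $\omega_*/2\le\omega_j\le3\omega_*$.

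Let $j-1,j,j+1\in\mathcal J$. Then $\omega_{j\pm1}=\omega_j+O(\eta^2)$, and

$$\tau(s_j-h_jz)=\tau_j-\omega_jz+O(\eta^2),\qquad \tau(s_j+h_{j+1}z)=\tau_j+\omega_jz+O(\eta^2)\qquad(0\le z\le1).$$

The differences $\Delta_j=V_j^\perp-\eta\tilde V(\omega_j,\tau_j)y_1$ are $O(\eta)$. By the $\perp$-part of (12) they satisfy

$$2\Delta_{j-1}+8\Delta_j+2\Delta_{j+1}=O(\eta^3).$$

Thus $|\Delta_j|\le\frac12\max|\Delta_{j\pm1}|+O(\eta^3)$. Iterating this toward the ends of $\mathcal J$ gives $\Delta_j=O(\eta^3)$ for $j_1-1\le j\le j_2+1$.

For $j_1\le j\le j_2$, equation (13) now gives $\alpha_j^\perp=\eta\tilde\alpha(\omega_j,\tau_j)y_1+O(\eta^3)$. Then (14) and (5) give

$$U_j=P(\omega_j,\tau_j)+O(\eta^4),\qquad P=-k\eta^2\tilde\alpha\tilde V+kl\eta^3\tilde\alpha^2\tilde V. \tag{18}$$

As a function of $\tau$, $P$ is a trigonometric polynomial of degree at most 6 with mean $kl\eta^3\Gamma(\omega)$. For $1\le|\nu|\le6$, divide its $\nu$-th Fourier coefficient by $1-\exp(-\mathrm i\nu\omega)$. These divisors do not vanish on $[\omega_*/2,3\omega_*]$, because $18\omega_*<2\pi$. We obtain a function $R$, of size $O(\eta^2)$ together with its first derivatives, such that

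$$P(\omega,\tau)=kl\eta^3\Gamma(\omega)+R(\omega,\tau)-R(\omega,\tau-\omega).$$

Since $\tau_j-\omega_j=\tau_{j-1}$ and $\omega_j-\omega_{j-1}=O(\eta^2)$, it follows that

$$U_j=kl\eta^3\Gamma(\omega_j)+R(\omega_j,\tau_j)-R(\omega_{j-1},\tau_{j-1})+O(\eta^4).$$

Sum (15) and (16) over $j_1\le j<j_2$. The terms in $R$ telescope, and the boundary terms are $O(\eta^2)$. Therefore

$$\log\frac{\omega_{j_2}}{\omega_{j_1}}=O(\eta^2)-\sum_{j=j_1}^{j_2-1}\Big(72\,kl\,\eta^3\,\Gamma(\omega_j)+O(\eta^4)\Big).$$

We have $kl>0$, and $\Gamma$ is bounded away from zero on $[\omega_*/2,3\omega_*]$. For small $\eta$ every term of the sum is positive. This contradicts (17). ∎

Asymmetry enters through the factor $l$ in (18). For a symmetric matrix, $y_0^\top My_1=0$ would imply $l=0$, and the drift would vanish.

### 4.5. Completion of the proofs

*Proof of Theorem 3.3.* Fix $\eta$ small enough for Lemmas 4.2 and 4.3 and for $\pi(\rho)\ge1/2$. By Lemma 4.3, the number of distinct knots in $(0,s]$ is at most $2\tau(s)/\omega_*$. This proves (b).

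In particular $f$ is affine on $[0,3d]$, where $3d=1-\exp(-\eta^4\omega_*/2)$. There $\pi(e)''\le-1/2$. So for $0\le x\le d$,

$$\big|\pi\big(e(x)-2e(x+d)+e(x+2d)\big)\big|\ge d^2/2 .$$

Squaring and integrating gives $\|\pi(e)\|^2\ge d^5/24$. This proves (a). The statement on open sets was noted after (7). ∎

*Proof of Corollary 3.5.* Part (a) follows from Proposition 3.1.

For (b), let $f\in\mathcal F_m$ be a restricted perceptions equilibrium. It is a best approximation in $\mathcal F_m$ to $Af+g$. Represented with all $(w_{i,0},w_{i,1})\neq0$, it satisfies the first-order condition $\bar Q=0$. By Lemma 4.2, $|a_j|=O(h_j)$. So the derivative of $Af+g$ has total variation bounded independently of $m$. Interpolation at equally spaced points approximates $Af+g$ within $O(1/m)$. Hence $\|Me\|=\|f-Af-g\|=O(1/m)$, which contradicts Theorem 3.3(a) for large $m$.

For (c), take $\rho=y_0+\eta P_K(x)y_1$. Here $P_K$ is a polynomial within $\eta^3/|y_1|$ of the continuous function $\zeta(\min\{\tau(x),K\})$ on $[0,1]$. Then (11) holds uniformly in $K$, and (7) holds where $\tau\le K$.

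Suppose $m\le K$ and $\omega_1\le\omega_*/2$. With $j_0=1$, the proof of Lemma 4.3 uses (7) only on an initial string of intervals with $\omega_j\le3\omega_*<1$. There are at most $K$ such intervals, so they lie in $\{\tau\le K\}$, and the contradiction remains. Thus $\omega_1>\omega_*/2$, and the error bound follows as before. ∎

## 5. Stronger asymmetry

The economy (7) is designed to detect arbitrarily small asymmetry. No such design is needed when there is a vector $y$ with

$$\delta:=-y^\top My>0. \tag{19}$$

This is compatible with E-stability. For example, let the expectation of the first price enter the second price with coefficient 3, let there be no other feedback, and take $y=(1,1)^\top$. For linear auxiliary models it is known that stability under gradient learning can differ from E-stability (Evans et al., 2010). Here the discrepancy is produced by the hidden layer.

Write a network as $f=W\sigma(x,w)$, with output weights $W$ and hidden weights $w$.

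**Proposition 5.1.** *Let $A$ be E-stable, let (19) hold, and let $\phi=y\chi$ for a scalar function $\chi$. The Jacobian of (4) has a positive eigenvalue at each of the following rest points.*

*(a) For the network (2) with $m\ge1$ and $\chi(x)=x^2/2$: every rest point at which the $m$ units have distinct knots in $(0,1)$.*

*(b) For a network of any depth with $\sigma$ twice continuously differentiable: every exact representation of $\phi$ at which the components of $\sigma$ are linearly independent and some derivative of $f$ with respect to a hidden weight is not of the form $\tilde W\sigma$.*

*Proof.* In both cases the regressors are linearly independent, so $W=yc^\top$ for some vector $c$. Put $\bar e=c^\top\sigma-\chi$ and $L(c,w)=\frac12\int\bar e^2$. Denote the Hessian blocks of $L$ by $\Sigma=L_{cc}$, $B=L_{cw}$ and $D=L_{ww}$. We need two facts:

1. $\int\bar e\,\partial_w\sigma=0$.
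2. The matrix $D-B^\top\Sigma^{-1}B$ has a positive eigenvalue.

In case (b), $\bar e=0$. The matrix in fact 2 is then the Gram matrix of the components of $c^\top\partial_w\sigma$ after projection off the regressors, and it is not zero.

In case (a), $\bar Q$ is smooth near the rest point. The argument of Step 1 in Lemma 4.1 shows that all $v_j$ vanish and that the knots are equally spaced. This gives fact 1. Fitting each interval separately shows $\min_cL\ge\sum_jh_j^5/1440$, with equality at equal spacing. The Hessian of $\min_cL$ is $D-B^\top\Sigma^{-1}B$, so fact 2 follows from the strict convexity of $\sum_jh_j^5$.

By fact 1, the linearization of (4) in the deviations $X$ of $W$ and $z$ of $w$ is

$$\dot X=-M\big(X\Sigma+y(Bz)^\top\big),\qquad \dot z=-B^\top X^\top M^\top y+\delta Dz .$$

For $\lambda\ge0$, let $T(\lambda)$ be the symmetric matrix obtained by applying the function $s\mapsto y^\top M(\lambda I+sM)^{-1}My$ to $\Sigma$. By E-stability, $T$ is continuous and bounded on $[0,\infty)$. Eliminating $X$ shows that $\lambda$ is an eigenvalue of the linearization if it is an eigenvalue of the symmetric matrix

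$$S(\lambda)=\delta D+B^\top T(\lambda)B.$$

Now $S(0)=\delta(D-B^\top\Sigma^{-1}B)$ has a positive eigenvalue, and $S(\lambda)$ is bounded. By continuity, the largest eigenvalue of $S(\lambda)$ equals $\lambda$ for some $\lambda>0$. ∎

If no vector satisfies (19), the Jacobian $-\int\nabla_\theta f^\top M\nabla_\theta f$ at an exact representation has no eigenvalue with positive real part. Condition (19) is therefore also necessary for the instability in (b).

## 6. Conclusions

The case for neural networks in models of learning rests on their ability to approximate the rational expectations function. In the cobweb model studied here, this ability carries over to the rest points of learning, for all exogenous effects, exactly when the feedback matrix is symmetric. Otherwise there are economies in which adding hidden units cannot make any rest point accurate. The obstacle is then neither a poor starting value nor an unknown network size, since no accurate rest point exists.

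Symmetry is a demanding requirement. It generally fails as soon as one price is measured in different units. Freezing the hidden weights avoids the problem, at the cost of giving up the adaptive choice of regressors.

The proof uses ReLU units, a linear term, a shared hidden layer and a single input. Whether Theorem 3.3 holds for logistic units or deep networks remains open. It is also open whether a large network in these economies can keep its forecasts accurate by never coming to rest.

## References

Agazzi, A., Lu, J., 2019. Temporal-difference learning with nonlinear function approximation: lazy training and mean field regimes. arXiv:1905.10917.

Ashwin, J., Beaudry, P., Ellison, M., 2024. Neural network learning for nonlinear economies. NBER Working Paper 32807.

Auer, P., Herbster, M., Warmuth, M.K., 1996. Exponentially many local minima for single neurons. Advances in Neural Information Processing Systems 8.

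Barrow, D.L., Chui, C.K., Smith, P.W., Ward, J.D., 1978. Unicity of best mean approximation by second order splines with variable knots. Mathematics of Computation 32.

Brandfonbrener, D., Bruna, J., 2020. Geometric insights into the convergence of nonlinear TD learning. International Conference on Learning Representations. arXiv:1905.12185.

Bray, M.M., Savin, N.E., 1986. Rational expectations equilibria, learning, and model specification. Econometrica 54.

Chen, X., White, H., 1998. Nonparametric adaptive learning with feedback. Journal of Economic Theory 82.

de Boor, C., 1978. A Practical Guide to Splines. Springer, New York.

Evans, G.W., Honkapohja, S., 2001. Learning and Expectations in Macroeconomics. Princeton University Press, Princeton.

Evans, G.W., Honkapohja, S., Williams, N., 2010. Generalized stochastic gradient learning. International Economic Review 51.

Heinemann, M., 2000. Adaptive learning of rational expectations using neural networks. Journal of Economic Dynamics and Control 24.

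Jentzen, A., Riekert, A., 2022. On the existence of global minima and convergence analyses for gradient descent methods in the training of deep neural networks. Journal of Machine Learning 1.

Jimack, P.K., 1996. A best approximation property of the moving finite element method. SIAM Journal on Numerical Analysis 33.

Kuan, C.-M., White, H., 1994. Adaptive learning with nonlinear dynamics driven by dependent processes. Econometrica 62.

Marcet, A., Marshall, D.A., 1994. Solving nonlinear rational expectations models by parameterized expectations: convergence to stationary solutions. Discussion Paper, Federal Reserve Bank of Minneapolis.

Marcet, A., Sargent, T.J., 1989. Convergence of least squares learning mechanisms in self-referential linear stochastic models. Journal of Economic Theory 48.

Mofakhami, M., Mitliagkas, I., Gidel, G., 2023. Performative prediction with neural networks. AISTATS. arXiv:2304.06879.

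Ollivier, Y., 2018. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

Perdomo, J.C., Zrnic, T., Mendler-Dünner, C., Hardt, M., 2020. Performative prediction. International Conference on Machine Learning.

Sargent, T.J., 1993. Bounded Rationality in Macroeconomics. Oxford University Press, Oxford.

Tsitsiklis, J.N., Van Roy, B., 1997. An analysis of temporal-difference learning with function approximation. IEEE Transactions on Automatic Control 42.

Xu, X., 2023. A variational analysis for the moving finite element method for gradient flows. Journal of Computational Mathematics 41, 191–210.

Zhang, Y., Cai, Q., Yang, Z., Chen, Y., Wang, Z., 2020. Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.
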